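# Quadratic Euclidean Clustering into a Fixed Number of Clusters: An FPTAS for Bounded Hereditary Effective Rank and a Conditional Converse

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the strongly NP-hard problem of splitting $N$ points of $\mathbb R^q$ into two clusters of prescribed sizes with the least sum of squared distances to the centers, one center being the origin and the other the centroid of its cluster. A fully polynomial-time approximation scheme (FPTAS) is known for fixed $q$. We replace the dimension by the hereditary effective rank $d\le q$: the supremum, over all weightings of the points, of the ratio of the trace of the covariance matrix to its largest eigenvalue. A deterministic algorithm finds a $(1+\varepsilon)$-approximate solution in $f(d)(Nq)^{O(1)}(1/\varepsilon)^{O(d)}$ operations. It extends to any fixed number of clusters, including $k$-means with or without given sizes. This gives an FPTAS for points on a fixed compact smooth manifold in Hilbert space. Conversely, take any recursively enumerable family of rational point sets, and enlarge it by allowing a linear map of distortion at most 2 and one additional coordinate. If FPT $\ne$ W[1], the problem has an FPTAS on the enlarged family if and only if $d$ is bounded on it. Exact solution remains NP-hard for bounded $d$.

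**Keywords:** cluster analysis, sum of squared distances, given center, effective rank, manifold, kernel $k$-means, W[1]-hardness, FPTAS.

## INTRODUCTION

This paper concerns a strongly NP-hard clustering problem. Its aim is to identify the geometric property of the input on which the existence of an FPTAS depends.

Kel'manov and Khandeev [1] studied sum-of-squares 2-clustering with a given center and given cluster sizes. The problem arises when one has to decide which of $N$ noisy observations contain an unknown signal. They proved that it has no FPTAS unless P = NP, and they constructed one for a fixed space dimension.

Much lies between these two results. Observations that depend nonlinearly on a few parameters lie on a curve or a surface, yet they may be affinely independent. The same happens in kernel methods. The unknown centroid then ranges over a convex hull of unbounded dimension, and a grid covering this hull is too large.

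We show that such inputs nevertheless admit an FPTAS. It suffices that, however the points are weighted, the first principal component carries a fixed share of the variance. We also show that this condition is necessary, provided that FPT $\ne$ W[1] and that the family of inputs is enlarged in the way described in Section 1.

## 1. STATEMENT OF THE PROBLEMS, KNOWN AND NEW RESULTS

For a finite set $P$ of vectors, let $s(P)$ be their sum, $\bar y(P)=s(P)/|P|$ their centroid, and $\ell(P)$ the sum of their norms. The largest eigenvalue of a symmetric matrix $A$ is denoted by $\lambda(A)$.

**Problem 1** (see [1]). Given an $N$-point set $\mathcal Y\subset\mathbb R^q$ and a positive integer $M<N$, find $C\subset\mathcal Y$ with $|C|=M$ that minimizes

$$S(C)=\sum_{y\in C}\|y-\bar y(C)\|^2+\sum_{y\in\mathcal Y\setminus C}\|y\|^2=\sum_{y\in\mathcal Y}\|y\|^2-\frac{\|s(C)\|^2}{M}.\tag{1.1}$$

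Our algorithm solves a more general problem, in which $k\ge2$ is fixed.

**Problem 2.** Given $\mathcal Y$, positive integers $M_1,\dots,M_k$ with sum $N$, weights $\alpha_j\ge0$, and costs $c_j(y)\ge0$, find a partition $\mathcal C=(C_1,\dots,C_k)$ of $\mathcal Y$ with $|C_j|=M_j$ that minimizes

$$F(\mathcal C)=\sum_{j=1}^k\sum_{y\in C_j}\bigl(\alpha_j\|y-\bar y(C_j)\|^2+c_j(y)\bigr).$$

Problem 1 is the case $k=2$, $\alpha_1=1$, $\alpha_2=0$, $c_1=0$, $c_2(y)=\|y\|^2$. Unit weights and zero costs give $k$-means with prescribed sizes. A cluster with zero weight and zero costs collects outliers. If the sizes are unknown, one can try all the at most $(N+1)^k$ possibilities.

For a probability distribution $\mu$ on $\mathcal Y$, let $\Sigma_\mu$ be its covariance matrix. The ratio $\operatorname{tr}\Sigma_\mu/\lambda(\Sigma_\mu)$ is known in statistics as the effective rank. We call

$$d(\mathcal Y)=\sup_{\mu:\ \Sigma_\mu\ne0}\frac{\operatorname{tr}\Sigma_\mu}{\lambda(\Sigma_\mu)}$$

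the *hereditary effective rank* of $\mathcal Y$, and put $d(\mathcal Y)=1$ for a single point. It lies between 1 and $q$, is invariant under isometries and scaling, and does not increase on passing to subsets.

**Proposition 1.** *The following assertions hold.*

(1) *For any point $p$ and weights $\mu_y\ge0$, the matrix $A=\sum_y\mu_y(y-p)(y-p)^T$ satisfies $\operatorname{tr}A\le(d(\mathcal Y)+1)\lambda(A)$.*

(2) *If a linear map $L$ satisfies $\|L(y-y')\|\ge\|y-y'\|$ for all $y,y'\in\mathcal Y$, then $d(\mathcal Y)\le\operatorname{tr}L^TL$.*

(3) *$d(\mathcal Y_1\cup\dots\cup\mathcal Y_h)\le\sum_i d(\mathcal Y_i)+h-1$.*

(4) *If $L$ is linear, $\|v\|\le\|Lv\|\le2\|v\|$ for all $v$, and $\mathcal Y\subset L(X)\times\mathbb R$, then $d(\mathcal Y)\le4d(X)+1$.*

**Proof.** (1) Normalize the weights to have sum 1. Then $A$ is the sum of $\Sigma_\mu$ and a positive semidefinite matrix of rank at most one. Each summand has largest eigenvalue at most $\lambda(A)$.

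(2) For independent $y,y'$ with distribution $\mu$,
$$\operatorname{tr}\Sigma_\mu=\tfrac12\mathbb E\|y-y'\|^2\le\operatorname{tr}L\Sigma_\mu L^T\le\lambda(\Sigma_\mu)\operatorname{tr}L^TL.$$

(3) We may assume that the sets are disjoint. Then $\Sigma_\mu$ is the sum of $h$ weighted within-set covariance matrices and a between-set matrix of rank at most $h-1$. Argue as in (1).

(4) Let $\Sigma$ be the covariance matrix induced on $X$, and let $\sigma^2$ be the variance of the last coordinate. Then $\operatorname{tr}\Sigma_\mu\le4\operatorname{tr}\Sigma+\sigma^2$ and $\lambda(\Sigma_\mu)\ge\max\{\lambda(\Sigma),\sigma^2\}$. ∎

Let $\mathcal K$ be a family of finite sets of rational points, in spaces of arbitrary dimensions. Its *enlargement* $\mathcal K^+$ consists of all finite subsets of the sets $L(X)\times\mathbb Q$, where $X\in\mathcal K$ and $L$ is a rational linear map as in assertion (4), possibly into a larger space. Thus $d$ is bounded on $\mathcal K^+$ exactly when it is bounded on $\mathcal K$. Some enlargement is needed for a converse theorem: orthonormal bases have unbounded $d$, but all their feasible partitions have the same cost.

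We recall the earlier work. For arbitrary $q$, Problem 1 has an approximation scheme with running time $O(qN^{2/\varepsilon+1}(9/\varepsilon)^{3/\varepsilon})$ [2]. It is solvable exactly in $O(q^2N^{2q})$ time [3]. The scheme of [1] takes $O(qN^2(\sqrt{2q/\varepsilon}+1)^q)$ time, and a weighted version was treated in [4].

For $k$-means in arbitrary dimension, without or with size constraints, the schemes of [5, 6] have the factor $2^{\tilde O(k/\varepsilon)}$. The schemes for doubling metrics [7, 8] allow any $k$, but they are not polynomial in $1/\varepsilon$. Kernel $k$-means, including the case of data on a manifold, can be reduced to a dimension that grows with $1/\varepsilon$ [9, 10], which does not yield an FPTAS. W[1]-hardness with respect to $q$ was recently proved for the longest vector sum [11, 12] and for 2-means [13]. Those reductions construct particular point sets, whereas ours must work within a given family.

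The main result of this paper is an FPTAS for Problem 2 on all inputs of bounded hereditary effective rank (Theorem 3). Together with Theorem 1, it gives a criterion (Theorem 4): if FPT $\ne$ W[1] and $\mathcal K$ is recursively enumerable, then Problem 1 has an FPTAS on $\mathcal K^+$ if and only if $d$ is bounded on $\mathcal K$. The scheme covers graphs of Lipschitz maps and compact smooth manifolds with fixed parameters, for which, to our knowledge, no FPTAS was known. Unlike the case of fixed $q$, the case of bounded $d$ is NP-hard (Theorem 2).

Several ideas in the proofs have precedents. The fact that optimality limits the number of points near a cluster boundary is used in [14] for $k$-means in fixed dimension. Lemma 1 uses the Gaussian averaging familiar from the little Grothendieck inequality. Lemma 2 rests on the second-order condition from deterministic annealing [15]. Lemma 4 uses Maurey's sampling argument, known in clustering from [16]. Bounding a search by packing numbers of near-optimal sets is standard in global optimization (see [17]), as is the use of Sidon sets in reductions from Clique. The form of the criterion follows Grohe's theorem on homomorphism problems [18].

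## 2. NONEXISTENCE OF AN FPTAS AND NP-HARDNESS

The equality FPT = W[1] means that the existence of an $h$-clique in a graph with $\nu$ vertices can be decided in time $f(h)\nu^{O(1)}$ for a computable function $f$.

**Theorem 1.** *Let $\mathcal K$ be recursively enumerable, and let $d$ be unbounded on $\mathcal K$. If Problem 1 has an FPTAS on $\mathcal K^+$, then* FPT = W[1].

**Proof.** Take a graph on the vertices $1,\dots,\nu$ and an integer $h\ge2$. We first express the clique problem by linear equations.

Put $\sigma(a)=a+3\nu a^2$. The number $\sigma(a)+\sigma(b)$ determines $a+b$ and $a^2+b^2$, and hence the unordered pair $a,b$. Introduce $h$ variables, each with the list of allowed values $\{\sigma(1),\dots,\sigma(\nu)\}$. For every two of them, introduce a variable that must equal their sum, with the list $\{\sigma(a)+\sigma(b):ab\text{ is an edge}\}$. Set $n=h+\binom h2+1$ and $M=8n\nu^3$, and add a slack variable with the list $\{0,\dots,M\}$. A clique exists if and only if some $t\in\mathbb Z_{\ge0}^n$ satisfies

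$$\sum_i t_i=M,\qquad Bt=0,\qquad t_i\in T_i\quad(i=1,\dots,n).\tag{2.1}$$

Here $T_i$ are the lists, and the integer matrix $B$ depends only on $h$.

Next we find almost orthogonal directions. Choose $X\in\mathcal K$ and a distribution $\mu$ on $X$ with $\operatorname{tr}\Sigma_\mu>16n^2\lambda(\Sigma_\mu)$, and let $p$ be its mean. Draw $x_1,\dots,x_n$ independently with probabilities proportional to $\mu_x\|x-p\|^2$. The unit vectors $u_i=(x_i-p)/\|x_i-p\|$ satisfy $\mathbb E u_iu_i^T=\Sigma_\mu/\operatorname{tr}\Sigma_\mu$. Hence $\mathbb E\langle u_i,u_j\rangle^2<1/(16n^2)$ for $i\ne j$, and some outcome satisfies

$$\sum_{i\ne j}\langle u_i,u_j\rangle^2<\frac1{16}.\tag{2.2}$$

The inequality is strict, so $p$ can be replaced by a rational point. Therefore $X$, $p$, and $x_1,\dots,x_n$ satisfying (2.2) can be found by exhaustive search, in time depending computably on $h$.

Let $Z$ be the matrix with columns $x_i-p$, let $\Gamma=Z^TZ$, and let $D$ be the diagonal part of $\Gamma$. By (2.2), $\frac34D\preceq\Gamma\preceq\frac54D$. Choose a rational $\eta>0$ with $\eta B^TB\preceq D/2$ and $\eta\le\min_iD_{ii}$. Then
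$$\Gamma'=2D-\eta B^TB\quad\text{satisfies}\quad\Gamma\preceq\Gamma'\preceq\tfrac83\Gamma.$$

Write $\Gamma'-\Gamma=R^TR$ with a rectangular rational matrix $R$. This is possible by Lagrange diagonalization, since every positive rational is a sum of rational squares. Define
$$Lv=(v,\ R\Gamma^{-1}Z^Tv).$$
If $Za$ is the projection of $v$ onto the column space of $Z$, then $\|Lv\|^2=\|v\|^2+a^T(\Gamma'-\Gamma)a$. Thus $\|v\|\le\|Lv\|\le2\|v\|$, and the columns of $LZ$ have Gram matrix $\Gamma'$. The map $L$ and the number $\eta$ depend only on $h$. For $\sum_it_i=M$ we obtain

$$\Bigl\|\sum_it_iLx_i\Bigr\|^2=\sum_i(2D_{ii}t_i^2+b_it_i)-\eta\|Bt\|^2+M^2\|Lp\|^2,\tag{2.3}$$

where $b_i=2M\langle L(x_i-p),Lp\rangle$.

The additional coordinate will cancel the first sum in (2.3) and enforce the lists. Put
$$g_i(a)=-2D_{ii}a^2-b_ia-\eta\,\mathbf 1[a\notin T_i],\qquad\gamma_{ia}=g_i(a)-g_i(a-1).$$
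The numbers $\gamma_{i1},\dots,\gamma_{iM}$ strictly decrease, since their consecutive differences are at most $-4D_{ii}+2\eta<0$. Let $W$ be the least positive integer with $2\eta W^2\ge\max\gamma_{ia}^2$. The distinct points
$$y_{ia}=\Bigl(Lx_i,\ W+\frac{\gamma_{ia}}{2MW}\Bigr),\qquad1\le i\le n,\quad1\le a\le M,$$
form a set $\mathcal Y\in\mathcal K^+$.

Suppose that $|C|=M$ and that $C$ contains $t_i$ points with first index $i$. Let $\gamma(C)$ be the sum of $\gamma_{ia}$ over $C$. The squared last coordinate of $s(C)$ equals $M^2W^2+\gamma(C)+\theta$ with $0\le\theta\le\eta/2$. Moreover, $\gamma(C)\le\sum_i(g_i(t_i)-g_i(0))$, with equality when $C$ takes the first $t_i$ points for every $i$.

Set $A_0=M^2\|Lp\|^2+M^2W^2-\sum_ig_i(0)$. By (2.3), the maximum of $\|s(C)\|^2$ is at least $A_0$ if (2.1) is solvable, and at most $A_0-\eta/2$ otherwise. By (1.1), a $(1+\varepsilon)$-approximate solution with
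$$\varepsilon=\frac{\eta}{4M\sum_{y\in\mathcal Y}\|y\|^2}$$
distinguishes the two cases. Both the input length and $1/\varepsilon$ are at most $f(h)\nu^{O(1)}$ for a computable $f$. ∎

**Theorem 2.** *Problem 1 is NP-hard on sets with $d(\mathcal Y)\le147$.*

**Proof.** We reduce from Max-Cut. Orient the edges of a graph on $1,\dots,\nu$ arbitrarily, and let $b_a$ be the signed incidence vector of vertex $a$. Take orthonormal vectors $e_0,\dots,e_\nu$ orthogonal to all $b_a$. Put $\eta=1/(4\nu)$ and
$$v_a^\pm=3^ae_0\pm(2\cdot3^ae_a+\eta b_a).$$
Let $\mathcal Y$ consist of these $2\nu$ vectors and their negatives, and let $M=2\nu$.

Every $s(C)$ is a combination of the $v_a^\pm$ with coefficients in $\{-1,0,1\}$, and every choice of coefficients $\pm1$ is feasible. By convexity, the maximum of $\|s(C)\|$ is attained at such a choice. Vertex $a$ then contributes either $\pm(4\cdot3^ae_a+2\eta b_a)$ or $\pm2\cdot3^ae_0$.

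Suppose that the second kind occurs, and let $a$ be the largest such vertex. The squared $e_0$-coordinate is at most $9\cdot9^a$, while the term $16\cdot9^a$ is lost. The edge coordinates contribute at most 1 in total. Such a choice is therefore not optimal, and
$$\max\|s(C)\|^2=16\sum_a9^a+16\eta^2\cdot(\text{size of a maximum cut}).$$

Finally, $\|v_a^\pm\|\le3^{a+1}$. In each of the four sequences $(\pm v_a^+)_a$ and $(\pm v_a^-)_a$, the distance between two points is thus at most 6 times the difference of their $e_0$-coordinates. Proposition 1(2), (3) gives $d(\mathcal Y)\le4\cdot36+3$. ∎

## 3. GEOMETRIC BASIS OF THE ALGORITHM

Throughout this section, $d=d(\mathcal Y)$ and $\kappa=4\sqrt d$. For $a>0$, let $[a]_2$ be the least integer power of 2 that is at least $a$. This rounding is applied to square roots in order to keep all numbers rational. An *operation* is an arithmetic operation, a comparison, or such a rounding.

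**Lemma 1.** *If $d(Z)\le d$, then for every point $p$ there is a unit vector $u$ such that*
$$\sum_{z\in Z}|\langle u,z-p\rangle|\ge\frac2\kappa\sum_{z\in Z}\|z-p\|.$$
*Moreover, some $P\subseteq Z$ satisfies $\|s(P)\|\ge\ell(Z)/\kappa$.*

**Proof.** For $z\ne p$ put $u_z=(z-p)/\|z-p\|$. By Proposition 1(1), every convex combination of the matrices $u_zu_z^T$ has largest eigenvalue at least $1/(d+1)$. By the minimax theorem, there is a matrix $W\succeq0$ of trace 1 with $u_z^TWu_z\ge1/(d+1)$ for all these $z$.

Let $\xi$ be a centered Gaussian vector with covariance $W$. Then $\mathbb E\|\xi\|\le1$ and
$$\mathbb E\sum_z|\langle\xi,z-p\rangle|\ge\sqrt{\frac2{\pi(d+1)}}\sum_z\|z-p\|\ge\frac2\kappa\sum_z\|z-p\|.$$
This gives the first assertion. For the second, take $p=0$ and split $Z$ according to the sign of $\langle u,z\rangle$. ∎

**Lemma 2.** *Let $d(Z)\le d$. If $Z$ lies in a ball of radius $R$ and its pairwise distances are at least $\eta$, then $|Z|\le2\exp(8dR^2/\eta^2)$.*

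**Proof.** Put $\tau=\eta^2/(16d)$, and let $x$ maximize $f(x)=\sum_z\exp(-\|z-x\|^2/(2\tau))$. Let $\mu$ be the distribution proportional to the terms of this sum. The conditions $\nabla f(x)=0$ and $\nabla^2f(x)\preceq0$ say that $x$ is the mean of $\mu$ and that $\lambda(\Sigma_\mu)\le\tau$. Hence $\mathbb E_\mu\|z-x\|^2\le d\tau=\eta^2/16$.

By Markov's inequality, the open ball of radius $\eta/2$ about $x$ has measure at least $3/4$. It contains only one point of $Z$, so $f(x)\le4/3$. At the center of the ball containing $Z$, the value of $f$ is at least $|Z|\exp(-8dR^2/\eta^2)$. ∎

The following notion will describe the points that can pass from one cluster to another. A *system* consists of a finite set $V\subset\mathbb R^q$ with $d(V)\le d$, prices $m_v\in[0,1]$, and an integer $n\ge1$, such that

$$\|s(P)\|^2\le1+m(P)\qquad\text{whenever }P\subseteq V,\ |P|\le n.\tag{3.1}$$

Here $m(P)=\sum_{v\in P}m_v$. A set $P$ is *admissible* if $|P|\le n$ and $m(P)\le1$.

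Put $w_v=\max\{m_v,1/n\}$, so that $w(P)\le2$ for admissible $P$. For $t>0$, let
$$V(t)=\{v\in V:\|v\|\ge tw_v\},$$
and let $H(t)$ consist of the $n$ longest vectors of $V(t)$, or of all of them if there are fewer. Every admissible $P$ satisfies

$$\ell(P\setminus V(t))\le2t.\tag{3.2}$$

Lemmas 3–6 concern an arbitrary system and a fixed rational $\delta\in(0,1)$, on which the implied constants may depend.

**Lemma 3.** *For $0<t\le2\kappa$ we have $\ell(H(t))\le3\kappa^2/t$, and every $v\in V(t)\setminus H(t)$ satisfies*
$$t/n\le tw_v\le\|v\|\le\ell(H(t))/n.$$
*In particular, $V(2\kappa)=H(2\kappa)$ and $\ell(V(2\kappa))\le3\kappa/2$.*

**Proof.** Write $l=\ell(H(t))$. Since $m(H(t))\le l/t$, Lemma 1 and (3.1) give $l^2\le\kappa^2(1+l/t)$. Thus $l\le\kappa+\kappa^2/t\le3\kappa^2/t$. The displayed inequalities follow from the definitions. For $t=2\kappa$ they would imply $2\kappa\le3\kappa/2$, so no such $v$ exists. ∎

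**Lemma 4.** *In $2^{O(d^5)}(|V|q)^{O(1)}$ operations, without knowing $d$, one can construct a list of $2^{O(d^5)}$ points such that $s(P)$ is within $6\delta$ of the list for every admissible $P$.*

**Proof.** Write $H=H(\delta)$ and $V'=V(\delta)\setminus H$. By (3.2), ignoring the vectors outside $V(\delta)$ causes an error of at most $2\delta$. For $v\in H$ put $l_v=[\|v\|]_2$, and let $\Lambda=1+\sum_{v\in H}l_v$. Lemma 3 gives $\Lambda=O(d)$.

First we approximate $s(P\cap H)$. The matrix $A=\sum_{v\in H}vv^T/l_v$ has trace at most $\Lambda$. Choose mutually orthogonal vectors $u_1,u_2,\dots$ with $u_i^TAu_i>(\delta^2/\Lambda)\|u_i\|^2$ for as long as possible. Each choice is made by Lagrange diagonalization of a quadratic form on the orthogonal complement of the previous vectors. By the trace bound, the process stops after $h\le\Lambda^2/\delta^2$ steps.

For a unit vector $u$ orthogonal to all $u_i$, the Cauchy–Schwarz inequality gives
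$$\langle u,s(P\cap H)\rangle^2\le\Lambda\,u^TAu\le\delta^2.$$
Scale the $u_i$ to have norms in $(1/2,1]$. Then $s(P\cap H)$ is within $\delta$ of a combination of the $u_i$ with coefficients in $[-2\Lambda,2\Lambda]$. The first list consists of all such combinations whose coefficients are multiples of $\delta/h$, or of the origin alone if $h=0$. It has at most $(4\Lambda h/\delta+1)^h$ points and approximates $s(P\cap H)$ within $2\delta$.

Next we approximate $s(P\cap V')$. The vectors of $V'$ have norms at most $\Lambda/n$. Choose a maximal subset $Z\subseteq V'$ with pairwise distances at least $\delta/n$. By Lemma 2, $|Z|\le2^{O(d^3)}$. Since $|P|\le n$, the sum $s(P\cap V')$ is within $\delta$ of a point $z$ in the convex hull of $\{0\}\cup nZ$.

Regard $z$ as the mean of a distribution on $\{0\}\cup nZ$. The average of $h'=\lceil\Lambda^2/\delta^2\rceil$ independent samples has mean squared distance at most $\Lambda^2/h'\le\delta^2$ from $z$. The second list consists of all averages of $h'$ points of $\{0\}\cup nZ$, with repetitions allowed. It has $2^{O(d^5)}$ points and approximates $s(P\cap V')$ within $2\delta$.

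The required list is the Minkowski sum of these two lists. ∎

The next two lemmas show that a much smaller list exists. We shall use this fact only in the analysis, to make the exponent of $1/\varepsilon$ linear in $d$.

**Lemma 5.** *There is an absolute constant $c\ge1$ such that $w(V(t))\le\exp(c\kappa^2/t^2)$ for $8\le t\le2\kappa$.*

**Proof.** By Lemma 3, $w(H(t))\le3\kappa^2/t^2$. By the same lemma, $V(t)\setminus H(t)$ meets at most $2+\log_2(3\kappa^2/t^2)$ of the classes
$$U_a=\{v\in V(t):2^{-a-1}<w_v\le2^{-a}\},\qquad a=0,1,\dots.$$
Any $2^a$ vectors of $U_a$ form an admissible set. By (3.1) and averaging, any subset of $U_a$ with at least $2^a$ elements has a centroid $b$ with

$$\|b\|^2\le2\cdot4^{-a}.\tag{3.3}$$

Let $Q$ be such a subset, of even size, with centroid $b$. Its points satisfy $\|v-b\|\ge2^{-a}(t/2-\sqrt2)\ge2^{-a}t/4$. Take $u$ from Lemma 1 for $Q$ and $p=b$. Split $Q$ into equal halves $Q^+$ and $Q^-$ at a median $\theta$ of the numbers $\langle u,v\rangle$. Then
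$$\langle u,s(Q^+)-s(Q^-)\rangle=\sum_{v\in Q}|\langle u,v\rangle-\theta|\ge\frac12\sum_{v\in Q}|\langle u,v-b\rangle|\ge|Q|\,\frac{2^{-a}t}{4\kappa}.$$
The centroids of the halves are therefore $b\pm\Delta$ with $\|\Delta\|\ge2^{-a}t/(4\kappa)$. One of them has squared norm at least $\|b\|^2+\|\Delta\|^2$.

If $|U_a|\ge2^{a+h}$ for an integer $h\ge0$, start with $2^{a+h}$ points and pass to such a half $h$ times. By (3.3), $h\le32\kappa^2/t^2$. Hence $w(U_a)\le2^{1+32\kappa^2/t^2}$. Summing over $H(t)$ and the classes, and using $\kappa^2/t^2\ge1/4$, we obtain the assertion. ∎

The *Gaussian width* of a bounded set $K\subset\mathbb R^q$ is $\omega(K)=\mathbb E\sup_{z\in K}\langle g,z\rangle$, where $g$ is a standard Gaussian vector. We use three standard facts (see [19, Chapter 7]):

- the width is additive under Minkowski sums;
- the convex hull of $h$ points of the unit ball has width at most $\sqrt{2\ln h}$;
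- by Sudakov's inequality, $K$ can be covered by $\exp(O(\omega(K)^2/\delta^2))$ balls of radius $\delta$.

**Lemma 6.** *The sums $s(P)$ of the admissible sets can be covered by $2^{O(d)}$ balls of radius $19\delta$.*

**Proof.** Put $V_1=V(8)\cup H(\delta)$, $V_2=V(\delta)\setminus V_1$, and $\theta=\sqrt{8c}\,\kappa$. For admissible $P$,
$$\langle g,s(P\cap V_1)\rangle\le2\theta+\sum_{v\in V_1}\max\{0,\langle g,v\rangle-\theta w_v\}.$$
The term indexed by $v$ has expectation at most $\|v\|\exp(-\theta^2w_v^2/(2\|v\|^2))$. We sum these bounds over three groups that together cover $V_1$.

- The set $V(2\kappa)$ contributes at most $3\kappa/2$, by Lemma 3.
- For $t=8,16,\dots$ with $t\le2\kappa$, the set $V(t)\setminus V(2t)$ contributes at most $2t\,w(V(t))\exp(-\theta^2/(8t^2))\le2t$, by Lemma 5. The total is at most $8\kappa$.
- The set $H(\delta)\setminus V(8)$ contributes at most $(3\kappa^2/\delta)\exp(-\theta^2/128)=O(1)$.

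Thus the sums $s(P\cap V_1)$ form a set of width $O(\sqrt d)$.

By Lemma 3, the norms in $V_2$ lie between $\delta/n$ and $3\kappa^2/(\delta n)$. Divide $V_2$ into $O(\log\kappa)$ layers of the form $\rho\le\|v\|<2\rho$. In each layer, choose a maximal subset with pairwise distances at least $\delta\rho$. By Lemma 2, the union $Z$ of these subsets has $2^{O(d)}$ points.

Every $v\in V_2$ is within $\delta\|v\|$ of some $z\in Z$ with $\|z\|\le2\|v\|$. Also $\ell(P\cap V_2)\le16$, by (3.2) with $t=8$. Hence $s(P\cap V_2)$ is within $16\delta$ of the set $32\operatorname{conv}(\{0\}\cup\{z/\|z\|:z\in Z\})$, whose width is $O(\sqrt d)$.

The remaining vectors of $P$ have total length at most $2\delta$. All admissible sums therefore lie within $18\delta$ of one set of width $O(\sqrt d)$, and Sudakov's inequality applies. ∎

We now return to Problem 2. From here on, all partitions have the prescribed sizes, and implied constants depend only on $k$. Let $F^*$ be the optimal value and $J=\{j:\alpha_j>0\}$. For a tuple of centers $x=(x_j)_{j\in J}$ and a partition $\mathcal C$, put
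$$|x|^2=\sum_{j\in J}\alpha_jM_j\|x_j\|^2,\qquad\bar y(\mathcal C)=(\bar y(C_j))_{j\in J}.$$
Let $\gamma_j(y)=\alpha_j\|y-x_j\|^2+c_j(y)$, the first term being absent for $j\notin J$. Expanding the squares about the centroids gives

$$G(\mathcal C,x):=\sum_j\sum_{y\in C_j}\gamma_j(y)=F(\mathcal C)+|\bar y(\mathcal C)-x|^2.\tag{3.4}$$

For fixed $x$, minimizing $G$ is a transportation problem. In $(Nq)^{O(1)}$ operations one finds an optimal partition $\mathcal B(x)=(B_1,\dots,B_k)$ and dual potentials $\pi_j$ (see [20]). The nonnegative numbers
$$e_j(y)=\gamma_j(y)-\pi_j-\min_i(\gamma_i(y)-\pi_i)$$
then vanish for $y\in B_j$. Write $e_j(P)=\sum_{y\in P}e_j(y)$. Since the sizes are fixed and $G(\mathcal B(x),x)\ge F^*$,

$$E_x(\mathcal C):=\sum_je_j(C_j)=G(\mathcal C,x)-G(\mathcal B(x),x)\le F(\mathcal C)-F^*+|\bar y(\mathcal C)-x|^2.\tag{3.5}$$

**Lemma 7.** *Let $r>0$ and $G(\mathcal B(x),x)\le F^*+r^2$. Put $K=\{\bar y(\mathcal C):E_x(\mathcal C)\le r^2\}$. Then, in the norm $|\cdot|$:*

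(1) *one can construct in $2^{O(d^5)}(Nq)^{O(1)}$ operations a list $\mathcal D(x,r)$ of $2^{O(d^5)}$ tuples such that every point of $K$ is within $r/16$ of the list;*

(2) *the set $K$ can be covered by $2^{O(d)}$ balls of radius $r/16$.*

**Proof.** Write $\mathcal B=\mathcal B(x)$. By (3.4) and the hypothesis, every partition satisfies
$$|\bar y(\mathcal C)-x|^2=E_x(\mathcal C)+G(\mathcal B,x)-F(\mathcal C)\le E_x(\mathcal C)+r^2.$$
Applying this also to $\mathcal B$, we obtain

$$|\bar y(\mathcal C)-\bar y(\mathcal B)|\le2\sqrt{E_x(\mathcal C)+r^2}.\tag{3.6}$$

We use this inequality to construct systems.

Let $\tau$ be a simple directed cycle of length at least 2 on $\{1,\dots,k\}$. There are at most $k^k$ such cycles. Let $n_\tau$ be the largest $n$ such that, for each arc $(i,j)$ of $\tau$, there is a set $R_{ij}\subseteq B_i$ with $|R_{ij}|=n$ and $e_j(R_{ij})\le r^2$. This number and the corresponding sets are found by sorting. Cycles with $n_\tau=0$ are ignored.

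Fix $\tau$ and a vertex $j\in J$ on it, with incoming arc $(i,j)$ and outgoing arc $(j,l)$. Put $p=\bar y(R_{jl})$ and $b_j=r\sqrt{M_j/\alpha_j}$.

Take $P\subseteq B_i$ with $|P|\le n_\tau$. Move $P$ along $(i,j)$, and along each other arc of $\tau$ move any $|P|$ points of its set $R$. The resulting partition has the prescribed sizes, and its value of $E_x$ is at most $e_j(P)+(k-1)r^2$. If $Q\subseteq R_{jl}$ is the set leaving cluster $j$, then (3.6) gives
$$\|s(P)-s(Q)\|\le2b_j\sqrt{k+e_j(P)/r^2}.$$
Averaging over all $Q\subseteq R_{jl}$ of size $|P|$ yields

$$\|s(P)-|P|p\|\le2b_j\sqrt{k+e_j(P)/r^2}.\tag{3.7}$$

In the same way, every $Q\subseteq B_j$ with $|Q|\le n_\tau$ satisfies
$$\|s(Q)-|Q|\bar y(R_{ij})\|\le2b_j\sqrt{k+e_l(Q)/r^2}.$$
Taking $P=R_{ij}$ in (3.7) gives $n_\tau\|\bar y(R_{ij})-p\|\le2b_j\sqrt{k+1}$. Consequently,

$$\|s(Q)-|Q|p\|\le4b_j\sqrt{k+1}\,\sqrt{1+e_l(Q)/r^2}.\tag{3.8}$$

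Put $\beta_j=[4b_j\sqrt{k+1}]_2$, and associate with a point $y$ the vector $(y-p)/\beta_j$. Take the vectors of the points of $B_i$ with prices $e_j(y)/r^2$, and those of $B_j$ with prices $e_l(y)/r^2$, omitting all vectors of price greater than 1. By (3.7) and (3.8), these are two systems with $n=n_\tau$. We call them the incoming and outgoing systems of $(\tau,j)$.

Now let $E_x(\mathcal C)\le r^2$. Draw an arc $(i,j)$ for each point of $B_i\cap C_j$ with $i\ne j$. Every vertex of this multigraph has equal in-degree and out-degree, so the multigraph decomposes into simple cycles.

Group together all copies of the same cycle $\tau$. They move equally many points along each of its arcs, and the set moved along $(i,j)$ has $e_j$-value at most $r^2$. The common size of these sets is thus at most $n_\tau$. They therefore correspond to admissible sets $P_{\tau j}$ and $Q_{\tau j}$ in the incoming and outgoing systems. Since $|P_{\tau j}|=|Q_{\tau j}|$, the shifts by $p$ cancel, and

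$$\bar y(C_j)=\bar y(B_j)+\frac{\beta_j}{M_j}\sum_{\tau\ni j}\bigl(s(P_{\tau j})-s(Q_{\tau j})\bigr),\qquad j\in J.\tag{3.9}$$

There are at most $2k^{k+1}$ systems. An error of size $\eta$ in one of their sums changes the tuple (3.9) by at most $8\sqrt{k+1}\,r\eta$ in the norm $|\cdot|$. Fix a rational $\delta=\delta(k)>0$ such that
$$2k^{k+1}\cdot8\sqrt{k+1}\cdot19\delta\le1/16.$$
Substituting into (3.9) all combinations of points from the lists of Lemma 4 proves (1). Substituting the centers of the balls from Lemma 6 proves (2). ∎

## 4. THE APPROXIMATION SCHEME

The algorithm keeps a list of tuples of centers, one of which is close to the optimal tuple. At each stage it computes the best partition for every tuple. It then discards the expensive partitions and thins out those with nearby centroids. Around each survivor it builds the list of Lemma 7, which halves the distance guarantee. If $J$ is empty, Problem 2 is a transportation problem, so we assume that $J\ne\varnothing$.

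**Algorithm $\mathcal A$**

*Input:* an instance of Problem 2 and $\varepsilon\in(0,1)$.

**Step 1.** Let $\mathcal X=\mathcal Y^J$ and $U=\min_{x\in\mathcal X}G(\mathcal B(x),x)$. If $U=0$, return a partition attaining this minimum. Otherwise put $r=8[\sqrt U]_2$.

**Step 2.** Compute $\mathcal B(x)$ for all $x\in\mathcal X$. Let $F_0$ be the least value of $F$ on these partitions.

**Step 3.** If $r^2\le32\varepsilon U$, return a partition of value $F_0$.

**Step 4.** Among the computed partitions with $F\le F_0+r^2/64$, choose a maximal family $\mathcal L$ whose centroid tuples are at pairwise distances greater than $r/2$.

**Step 5.** Replace $\mathcal X$ by $\bigcup_{\mathcal C\in\mathcal L}\mathcal D(\bar y(\mathcal C),r)$. Halve $r$ and go to Step 2.

**Theorem 3.** *For fixed $k$, algorithm $\mathcal A$ finds a $(1+\varepsilon)$-approximate solution of Problem 2 in*
$$2^{O(d^5)}(Nq)^{O(1)}(1/\varepsilon)^{O(d)}$$
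*operations, where $d=d(\mathcal Y)$ and the implied constants depend only on $k$. The algorithm is deterministic and does not need to know $d$. On rational inputs with $d$ bounded by a constant, it is an FPTAS in the bit model.*

**Proof.** Let $\mathcal C^*$ be optimal and $x^*=\bar y(\mathcal C^*)$. For any partition $\mathcal C$, choosing in each cluster the point nearest to its centroid gives a tuple $a\in\mathcal Y^J$ with

$$|a-\bar y(\mathcal C)|^2\le F(\mathcal C).\tag{4.1}$$

Together with (3.4), this implies $F^*\le U\le2F^*$. The case $U=0$ is thus handled correctly.

We claim that, whenever Step 2 begins, $\mathcal X$ contains a tuple $x$ with $|x-x^*|\le r/8$. Initially this follows from (4.1). Suppose it holds at some stage. By (3.4),
$$F(\mathcal B(x))+|\bar y(\mathcal B(x))-x|^2\le G(\mathcal C^*,x)\le F^*+r^2/64.$$
Hence

$$F_0\le F(\mathcal B(x))\le F^*+r^2/64,\qquad|\bar y(\mathcal B(x))-x^*|\le r/4.\tag{4.2}$$

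If the algorithm stops at Step 3, then $F_0\le F^*+\varepsilon U/2\le(1+\varepsilon)F^*$.

Otherwise, every $\mathcal C\in\mathcal L$ has $F(\mathcal C)\le F^*+r^2/32$. Lemma 7 applies at $x'=\bar y(\mathcal C)$, because $G(\mathcal B(x'),x')\le G(\mathcal C,x')=F(\mathcal C)$. By (4.2), the partition $\mathcal B(x)$ passes the cost test in Step 4. By the maximality of $\mathcal L$, one of the tuples $x'$ is therefore within $3r/4$ of $x^*$. For this tuple, (3.5) gives $E_{x'}(\mathcal C^*)\le r^2$. So $\mathcal D(x',r)$ contains a tuple within $r/16$ of $x^*$, and the claim holds at the next stage.

We now bound the size of $\mathcal L$. Put
$$X_r=\{\bar y(\mathcal C):F(\mathcal C)\le F^*+r^2/32\},$$
and let $\Pi(r)$ be the largest size of a subset of $X_r$ with pairwise distances greater than $r/2$. At each stage, $|\mathcal L|\le\Pi(r)$.

The initial radius $r_0$ satisfies $r_0^2\ge64F^*$. By (4.1), each point of $X_{r_0}$ is within $r_0/4$ of $\mathcal Y^J$. Hence $\Pi(r_0)\le N^k$.

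For any $r$, take a subset of $X_r$ that attains $\Pi(r)$. Consider a partition $\mathcal C$ with $F(\mathcal C)\le F^*+r^2/128$. Its centroid tuple is within $r/2$ of some point $x$ of this subset, and (3.5) gives $E_x(\mathcal C)\le r^2$. By Lemma 7(2), the set $X_{r/2}$ is thus covered by $2^{O(d)}\Pi(r)$ balls of radius $r/16$. No ball contains two points at distance greater than $r/4$. Therefore
$$\Pi(r/2)\le2^{O(d)}\Pi(r).$$

Since $r_0^2<256U$, the radius is halved at most $\lceil\log_4(8/\varepsilon)\rceil$ times. It follows that $|\mathcal L|\le N^k(2/\varepsilon)^{O(d)}$ throughout. Each member of $\mathcal L$ produces $2^{O(d^5)}$ tuples, each tuple requires one transportation problem, and Step 4 needs at most quadratically many distance computations. This gives the stated number of operations.

Finally, every construction in Step 5 starts from the centroids of a partition and a power of 2. The lengths of the numbers therefore do not accumulate from stage to stage. Within a stage, each list of Lemma 4 requires $O(d^2)$ successive rounds of rational linear algebra. For bounded $d$, all numbers thus have polynomial length. ∎

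Theorems 1 and 3, together with Proposition 1(4), give the criterion.

**Theorem 4.** *Assume that* FPT $\ne$ W[1], *and let $\mathcal K$ be a recursively enumerable family of finite sets of rational points. The following are equivalent:*

(1) *Problem 1 has an FPTAS on $\mathcal K^+$;*

(2) *for every fixed $k$, Problem 2 has an FPTAS on $\mathcal K^+$;*

(3) *the hereditary effective rank is bounded on $\mathcal K$.*

**Corollary.** *For fixed $k$ and unrestricted $q$, Problems 1 and 2 have an FPTAS, with given or unknown cluster sizes, in each of the following cases:*

(1) *$\mathcal Y$ lies in a union of $h$ sets, each congruent to the graph of an $A$-Lipschitz map $\mathbb R^b\to\mathbb R^{q-b}$, where $h$, $A$, and $b$ are fixed;*

(2) *$\mathcal Y$ is congruent to a subset of $\varphi(\Omega)$, where $\Omega\subset\mathbb R^b$ is a fixed compact set and $\varphi$ is a fixed $C^1$ map from a neighborhood of $\Omega$ into a Hilbert space, with everywhere injective derivative;*

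(3) *$\mathcal Y$ is congruent to a subset of a fixed compact $C^1$ submanifold of a Hilbert space.*

*The graphs, the map, and the manifold need not be known to the algorithm.*

**Proof.** In case (1), apply Proposition 1(2) to $\sqrt{1+A^2}$ times the projection onto $\mathbb R^b$. With Proposition 1(3), this gives $d(\mathcal Y)\le hb(1+A^2)+h-1$.

In case (2), every $a\in\Omega$ has a neighborhood in which
$$\|\varphi(z)-\varphi(z')-\varphi'(a)(z-z')\|\le\tfrac13\|\varphi'(a)(z-z')\|.$$
On the image of this neighborhood, the projection onto the range of $\varphi'(a)$ preserves at least half of every distance. By Proposition 1(2), finite subsets of the image have hereditary effective rank at most $4b$. Finitely many such neighborhoods cover $\Omega$, and Proposition 1(3) applies.

A manifold as in case (3) is a finite union of sets of type (2). ∎

**Remark 1.** The Gaussian kernel $\exp(-\|a-a'\|^2/2)$ is the scalar product in $L_2(\mathbb R^b)$ of the functions $\varphi(a)=(2/\pi)^{b/4}\exp(-\|\cdot-a\|^2)$ and $\varphi(a')$. This map satisfies case (2). Thus Gaussian kernel $k$-means has an FPTAS when $k$, $b$, and the ratio of the data diameter to the bandwidth are bounded. This statement is in the real-arithmetic model, with coordinates obtained by factoring the kernel matrix.

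**Remark 2.** If the coordinates are integers of absolute value at most $D$, then $MS(C)$ is an integer not exceeding $N^2qD^2$. Taking $\varepsilon=1/(2N^2qD^2)$ solves Problem 1 exactly. For bounded $d$, this is a pseudopolynomial algorithm.

**Remark 3.** The order of the exponent in Theorem 3 is conditionally optimal. For centered data and $|C|=M$, the 2-means cost equals $\sum_y\|y\|^2-N\|s(C)\|^2/(M(N-M))$. Hence 2-means reduces to $N-1$ instances of Problem 1. By Remark 2 and the inequality $d\le q$, a scheme with running time $f(d)(Nq/\varepsilon)^{o(d)}$, for computable $f$, would solve 2-means on polynomially bounded integer points in time $f_1(q)N^{o(q)}$. By [13, Theorem 4], Multicolored Clique with $h$ colors and $\nu$ vertices would then be solvable in time $g(h)\nu^{o(h)}$.

## CONCLUSIONS

Sum-of-squares clustering into a fixed number of clusters, with given or unknown sizes and with some centers possibly prescribed, has a deterministic FPTAS whenever the hereditary effective rank is bounded. The space dimension may be arbitrary, and the problem remains NP-hard in this case. If FPT $\ne$ W[1], bounded rank is also necessary for an FPTAS on every enlarged family $\mathcal K^+$ with $\mathcal K$ recursively enumerable.

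The constants have not been optimized, and for a fixed space dimension the bound of [1] remains better than ours. It is open whether the exponent $O(d)$ can be lowered to $d/2$, which would match the exponent $q/2$ of [1], and whether the factor $2^{O(d^5)}$ can be reduced to $2^{O(d)}$.
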